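# Tracy–Widom Laws in Measurement Records of Fermionic Correlation Fronts

Claude

*Autonomous unpublished manuscript*

**Abstract.** For free fermions with nearest-neighbor hopping released from the alternating state, Fujimoto and Sasamoto found the GOE Tracy–Widom function in the expectation value of a non-Hermitian operator at the correlation front. We ask which random variable has this distribution. We construct commuting Hermitian observables, with outcomes $\pm1$, whose correlations are exactly those of the front. We call a random site a front position if the outcomes beyond it are fair coin tosses, allowing auxiliary randomness in its choice. We prove that, at every time, the stochastically smallest front position has the law of the height of flat polynuclear growth. Its long-time fluctuations therefore follow the GOE law. At long times, the same worst-case comparison with coin tossing gives the GSE law for the modulus of the summed outcomes, and the GUE law for occupation numbers in two mirror windows of width $t^{1/3}\ll w\ll t^{1/2}$. We also prove that the mutual information between the two half-lines beyond the fronts converges to an explicit functional of the Airy kernel.

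*Introduction.—* When free fermions expand from a domain wall into an empty lattice, the position of the leading particle follows the Tracy–Widom law of the Gaussian Unitary Ensemble (GUE) [1]. This phenomenon has since been studied in interacting spin chains [2,3]. Its meaning is direct: one measures all occupation numbers and notes the last occupied site.

Fujimoto and Sasamoto [4] found the Gaussian Orthogonal and Symplectic Ensembles (GOE and GSE) in the quench from the alternating state. There, correlations between the sites $m$ and $-m$ spread with a front at $m\simeq 2t$. They considered $\hat F_l=\sum_{m\ge l}\hat a_m^\dagger\hat a_{-m}$ and showed that $\langle e^{-2\hat F_l}\rangle_t$ approaches the GOE Tracy–Widom function at the front. They also raised the question of a relation to classical stochastic processes.

In this quench the lattice is half filled everywhere, so there is no leading particle. Moreover, $\hat F_l$ is not Hermitian, and its limiting second moment is negative [4]. It is thus unclear whether the GOE function is the probability of any event. The results known to us for measurable quantities concern other regimes: counting statistics across a single cut [5,6], entanglement to leading order in $t$ [7], and the decaying mutual information of distant blocks of fixed size [8].

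In this Letter, we identify such an event. We first realize the correlators of Ref. [4] by a projective measurement. We then define the position of the front in a measurement record by adapting the strong stationary times of Aldous and Diaconis [9], with space in place of time. We find its optimal law exactly at every time. The main step is an inequality that identifies the least likely record. We then treat other records, counting statistics, and entanglement. The table compares the results with earlier ones.

| | Initial state | Quantity | Long-time law |
|---|---|---|---|
| Ref. [1] | domain wall | leading particle | GUE |
| Ref. [4] | alternating | moments of a non-Hermitian operator | GOE and GSE functions |
| Eq. (10) | alternating | front position in a record of signs | GOE (flat polynuclear growth at all $t$) |
| Eq. (16) | alternating | noise weight of the modulus of the summed signs | GSE |
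| Eq. (17) | alternating | noise weight of occupations in two short windows | GUE |
| Eq. (18) | alternating, hard wall | noise weight of occupations in one short window | GOE |

*Setup.—* The Hamiltonian is $\hat H=-\sum_{m\in\mathbb Z}(\hat a_{m+1}^\dagger\hat a_m+\mathrm{H.c.})$, and initially exactly the even sites are occupied. At time $t>0$ the state is Gaussian, with [4]
$$
C_{m,n}:=\langle\hat a_m^\dagger\hat a_n\rangle_t=\tfrac12\delta_{m,n}+\tfrac12\,\mathrm i^{m+n}J_{n-m}(4t), \tag{1}
$$
where $J_n$ is the Bessel function. For a set $Y$ of positive integers, let $K_Y:=[J_{m+n}(4t)]_{m,n\in Y}$, and write $K_l:=K_{[l,\infty)}$ for $l\ge1$. These operators are trace class, and $\|K_l\|_1\to0$ as $l\to\infty$. The Wick theorem gives [4], for finite $Y$,
$$
\Big\langle\prod_{m\in Y}2\hat a_m^\dagger\hat a_{-m}\Big\rangle_t=\det K_Y,\qquad
Q(\lambda,t,l):=\langle e^{\lambda\hat F_l}\rangle_t=\det\big(1+\tfrac\lambda2K_l\big). \tag{2}
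$$

Let $B_s$ be the operator on $L^2(0,\infty)$ with kernel $\mathrm{Ai}(x+y+s)$, so that $B_s^2$ is the Airy kernel on $(s,\infty)$. Put $H(z,s):=\det(1-zB_s)$. The Tracy–Widom distribution functions are [10–12]
$$
F_{\rm GOE}(s)=H(1,s),\quad F_{\rm GUE}(s)=H(1,s)H(-1,s),\quad F_{\rm GSE}(s)=\tfrac12[H(1,s)+H(-1,s)], \tag{3}
$$
with the GSE scaled as in Ref. [12]. If $\mathcal N(s)$ counts the soft-edge GSE eigenvalues above $s$, then [12]
$$
\tfrac12[H(z,s)+H(-z,s)]=\mathbb E\big[(1-z^2)^{\mathcal N(s)}\big]. \tag{4}
$$

We observe the system in a window $W=[l,r]$ of $w=r-l+1$ sites, finite unless stated otherwise. The *front limit* is $t\to\infty$ with $s$ fixed, $l=l_{t,s}:=\lfloor 2t+s(2t)^{1/3}/2\rfloor$, and $w/t^{1/3}\to\infty$. In this limit, $K_l$ and $K_W$ converge to $B_s$ in trace norm, as shown in Sec. II of the Supplemental Material (SM).

*Hermitian observables for the front.—* For $m\ge1$, define
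$$
\hat\eta_m:=\hat a_m^\dagger\hat a_{-m}+(-1)^m\hat a_m^\dagger\hat a_{-m}^\dagger+\mathrm{H.c.} \tag{5}
$$
We shall show that these operators commute, square to one, and satisfy
$$
\Big\langle\prod_{m\in Y}\hat\eta_m\Big\rangle_t=\det K_Y=\Big\langle\prod_{m\in Y}2\hat a_m^\dagger\hat a_{-m}\Big\rangle_t . \tag{6}
$$

Set $\hat b_m:=\mathrm i^{-m}\hat a_m$ and, following Ref. [13], $\hat\alpha_m:=\hat b_m^\dagger+\hat b_m$ and $\hat\beta_m:=\hat b_m^\dagger-\hat b_m$. Distinct operators among the $\hat\alpha$'s and $\hat\beta$'s anticommute, and $\hat\alpha_m^2=-\hat\beta_m^2=1$. Since $\hat\eta_m=(-1)^m\hat\beta_m\hat\alpha_{-m}$, the first two claims follow.

By Eq. (1), $\langle\hat b_m^\dagger\hat b_n\rangle_t=\frac12\delta_{m,n}+\frac12(-1)^mJ_{n-m}(4t)$ is real and symmetric. Hence $\langle\hat\alpha_m\hat\alpha_n\rangle_t=\langle\hat\beta_m\hat\beta_n\rangle_t=0$ for $m\ne n$, while $\langle\hat\beta_m\hat\alpha_{-n}\rangle_t=(-1)^nJ_{m+n}(4t)$ for $m,n\ge1$. The Wick expansion is therefore a determinant. The signs cancel, which proves Eq. (6).

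Measuring all $\hat\eta_m$ produces a random sequence of signs $\eta=(\eta_m)_{m\ge1}$, which we call the record. Expanding $\prod_{m\in W}(1+\sigma_m\hat\eta_m)/2$ gives its law,
$$
\mathbb P(\eta_W=\sigma)=2^{-w}\det(1+\sigma K_W), \tag{7}
$$
where a sequence $\sigma$ also denotes the corresponding diagonal matrix. We write $\mathbb P_0$ for probabilities in the infinite-temperature state. Under $\mathbb P_0$, the $\eta_m$ are independent fair signs.

*The front position and its exact law.—* Far ahead of the front, the record resembles coin tossing. We call a random variable $X\in\{0,1,\dots,\infty\}$ a *front position* if the record is exactly coin tossing beyond it. Precisely, we require
$$
\mathbb P\big(X<l,\ \eta_{[l,\infty)}\in E\big)=\mathbb P(X<l)\,\mathbb P_0\big(\eta_{[l,\infty)}\in E\big) \tag{8}
$$
for all $l\ge1$ and all measurable $E$. As in Ref. [9], $X$ may use auxiliary randomness. The choice $X=\infty$ is always allowed, and the problem is to make $X$ as small as possible.

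**Result 1.** *For every $t>0$, there is a front position $X_t$ such that, for every front position $X$ and all $l\ge1$,*
$$
\mathbb P(X<l)\le\mathbb P(X_t<l)=Q(-2,t,l). \tag{9}
$$
*Moreover,*
$$
X_t\overset{\rm d}{=}h(0,t),\qquad \lim_{t\to\infty}\mathbb P(X_t<l_{t,s})=F_{\rm GOE}(s). \tag{10}
$$

Here $h(x,t)$ is the height in flat polynuclear growth (PNG). It starts from $h=0$. Islands of unit height nucleate at the points of a space-time Poisson process of intensity $2$, spread at unit speed, and merge on contact. Proposition 4 of Borodin, Ferrari, and Sasamoto [14], taken at one point, states that $\mathbb P(h(0,t)<l)=\det(1-K_l)$. Thus Eq. (10) follows from Eqs. (2), (3), and (9). We prove Eq. (9) in three steps.

First, we add one site at a time. For a sequence $\sigma$ with entries in $[-1,1]$, let $L_l(\sigma):=\det(1+\sigma K_l)$, and put $D_l:=L_l(-1)=Q(-2,t,l)$. Section I of the SM shows that $\|K_l\|<1$. Therefore $L_l$ never vanishes, and it is positive because $L_l(0)=1$. A Schur complement gives
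$$
\frac{L_l(\sigma)}{L_{l+1}(\sigma)}=1+\sigma_l\,g(\tau),\qquad g(\tau):=J_{2l}(4t)-v^{\mathsf T}(1+\tau K_{l+1})^{-1}\tau v, \tag{11}
$$
where $\tau=(\sigma_m)_{m>l}$ and $v=(J_{l+m}(4t))_{m>l}$. The derivative of $g$ in a diagonal direction $\delta$ is $-u^{\mathsf T}\delta u$, with $u=(1+K_{l+1}\tau)^{-1}v$. Hence $g(1)\le g(\tau)\le g(-1)$. This is an instance of the negative dependence of determinantal measures [15].

Second, we compare the two extreme cases. Let $c_l^\pm$ be the $(l,l)$ entry of $(1\pm K_l)^{-1}$, so that $1\pm g(\pm1)=1/c_l^\pm>0$. In Sec. I of the SM, we prove
$$
c_l^--c_l^+=2\,\frac{\det[I_{j-k-1}(4t)]_{j,k=1}^{2l}}{\det[I_{j-k}(4t)]_{j,k=1}^{2l-1}}\ \ge\ 0, \tag{12}
$$
where $I_n$ is the modified Bessel function. It follows that $1+g(\tau)\ge1/c_l^+\ge1/c_l^-$ and $1-g(\tau)\ge1/c_l^-$. Since Eq. (11) is affine in $\sigma_l$, we obtain
$$
\frac{L_l(\sigma)}{L_{l+1}(\sigma)}\ge\frac1{c_l^-}=\frac{D_l}{D_{l+1}} . \tag{13}
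$$
Thus $R_l(\sigma):=D_l/L_l(\sigma)$ is nondecreasing in $l$, and it tends to $1$. In particular,
$$
\det(1+\sigma K_l)\ge\det(1-K_l)\qquad\text{whenever all }|\sigma_m|\le1. \tag{14}
$$
The record consisting only of minus signs is therefore the least likely one. This holds although the mean $\langle\hat\eta_m\rangle_t=J_{2m}(4t)$ oscillates in sign behind the front.

Finally, we construct $X_t$. The series $L_l(\sigma)=\sum_Y\det K_Y\prod_{m\in Y}\sigma_m$, over finite $Y\subset[l,\infty)$, converges absolutely and uniformly. By Eq. (7), it is the density of the law of $\eta_{[l,\infty)}$ with respect to $\mathbb P_0$. Take $U$ uniform on $(0,1)$ and independent of $\eta$, and set
$$
X_t:=\min\{x\ge0:\ U\le R_{x+1}(\eta)\}.
$$
By monotonicity, $X_t<l$ if and only if $U\le R_l(\eta)$. Hence
$$
\mathbb P\big(X_t<l,\ \eta_{[l,\infty)}\in E\big)=\int_E R_lL_l\,d\mathbb P_0=D_l\,\mathbb P_0\big(\eta_{[l,\infty)}\in E\big).
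$$
So $X_t$ is a front position with the law claimed in Eq. (9). For any other front position, apply Eq. (8) to the event that all signs in $W$ are negative. Equation (7) gives $\mathbb P(X<l)\le\det(1-K_W)$, and letting $r\to\infty$ completes the proof.

*Other records and the three ensembles.—* For an outcome $\xi$ with finitely many values, define its *noise weight*
$$
\Pi(\xi):=\min_x\frac{\mathbb P(\xi=x)}{\mathbb P_0(\xi=x)} . \tag{15}
$$
This is the largest weight that the infinite-temperature law can have in a mixture representing the law of $\xi$. Its complement $1-\Pi$ is the separation distance [9].

Besides $\eta$, we consider the occupation numbers $n_m$. We also consider the chain restricted to $m\ge1$, again with the even sites initially occupied, and label it by "wall".

**Result 2.** *In the front limit,*
$$
\Pi\Big(\Big|\sum_{m\in W}\eta_m\Big|\Big)\to F_{\rm GSE}(s). \tag{16}
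$$
*If in addition $w/t^{1/2}\to0$, then*
$$
\Pi\big((n_m,n_{-m})_{m\in W}\big)\to F_{\rm GUE}(s), \tag{17}
$$
$$
\Pi^{\rm wall}\big((n_m)_{m\in W}\big)\to F_{\rm GOE}(s). \tag{18}
$$

The proofs are in Secs. III and IV of the SM. Equations (17) and (18) are also limit laws of front positions. To see this, cut the occupation record at a site $r$ with $t^{1/3}\ll r-2t\ll t^{1/2}$. By Sec. V, its smallest front position has $\mathbb P(X<l)$ equal to the noise weight on $[l,r]$.

The different ensembles come from the structure of $\Gamma:=2C-1$. Up to conjugation by diagonal phases,
$$
\Gamma_{W\cup-W}=\begin{pmatrix}T_W&K_W\\K_W&T_W\end{pmatrix},\qquad \Gamma_W^{\rm wall}=T_W-K_W, \tag{19}
$$
where $T_W:=[(-1)^nJ_{m-n}(4t)]_{m,n\in W}$. In short windows $T_W$ is negligible. Two mirror windows then involve $K_W$ twice, whereas the wall involves it once.

*Counting statistics and entanglement.—* In long windows $T_W$ is not small, but the product $T_WK_W$ still vanishes in trace norm. This gives limits with no upper restriction on $w$.

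Let $\hat N_W$ be the particle number in $W$, and let $S(Y)$ be the von Neumann entropy of the fermions in $Y$. Their mutual information is $\mathcal M_t(W):=S(W)+S(-W)-S(W\cup-W)$.

**Result 3.** *In the front limit, for every real $\lambda$,*
$$
\frac{\langle e^{\lambda\hat N_W}\rangle_t^{\rm wall}}{\langle e^{\lambda\hat N_W}\rangle_t}\to H\big(\tanh\tfrac\lambda2,\,s\big). \tag{20}
$$
*In the same limit, with $r=\infty$ also allowed,*
$$
\mathcal M_t(W)\to\mathcal M(s):=\sum_{k\ge1}\frac{\operatorname{tr}B_s^{2k}}{k(2k-1)}=-\int_0^1\ln\big[H(z,s)H(-z,s)\big]\frac{dz}{z^2}. \tag{21}
$$

The proof is in Sec. VI of the SM. Since $H(z,s)$ is the limit of $Q(-2z,t,l_{t,s})$, the generating function of Ref. [4] determines the information shared by the two fronts.

For $r=\infty$, the purity of the state turns Eq. (21) into a formula for one interval,
$$
S\big((-l_{t,s},l_{t,s})\big)=2S_{\rm half}(t)-\mathcal M(s)+o(1), \tag{22}
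$$
where $S_{\rm half}(t)$ is the entropy of a half-line. This resolves the end of linear entanglement growth on the scale $t^{1/3}$. We also show that $\mathcal M(s)\sim\frac{4\ln2}{3\pi}|s|^{3/2}$ as $s\to-\infty$. This agrees with the threshold behavior of the quasiparticle expression $\ln2\int_{-\pi}^{\pi}\frac{dk}{2\pi}\max(4t|\sin k|-2l,0)$ [7].

*Discussion.—* We comment on (i) the nature of $X_t$, (ii) measurements, and (iii) other initial states.

(i) The law of $X_t$ is fixed by the rarest records. At $l=l_{t,s}$, the density $L_l$ satisfies $\mathbb E_0[(L_l-1)^2]=O(t^{-1/3})$ (Sec. III of the SM). A single typical record on $[l,\infty)$ therefore cannot be distinguished from noise at long times, and the auxiliary randomness in $X_t$ is essential. In contrast, Eqs. (20) and (21) give effects of order one in cumulants and entropies.

(ii) The observables (5) conserve fermion parity but not particle number. Equations (17), (18), and (20) require only occupation numbers. They therefore hold also for the XX chain and for hard-core bosons, whose number fluctuations after this quench have been measured [16].

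(iii) Reference [4] treats periodic initial states for which the limiting kernel is multiplied by a constant $\gamma$. This only rescales the moments, but it can destroy the inequality in Eq. (12). For the kernel $\gamma K_l$ one has $c_l^--c_l^+=2\gamma J_{2l}(4t)+O(\gamma^3)$, which takes both signs. We make no claim about the law of the front position for those states.

*Conclusions and prospects.—* The correlators of the front are the moments of a projective measurement. The function $Q(-2,t,l)$ is the largest probability with which the record of this measurement can be pure noise on $[l,\infty)$. The resulting front position has the flat PNG law at every time. Other records give the GUE and GSE laws at long times, and the same kernel determines the mutual information at the light cone.

Two questions remain open. The first is whether Eq. (16) still holds when one keeps the whole record up to a global sign, instead of only the modulus of its sum. The second is whether the identity $X_t\overset{\rm d}{=}h(0,t)$ extends to joint distributions of the PNG height at several points.

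---

# Supplemental Material

The sections below contain:

- (I) Derivation of Eq. (12),
- (II) Estimates in the front limit,
- (III) Derivation of Eq. (16),
- (IV) Derivation of Eqs. (17)–(19),
- (V) Front positions for finite records,
- (VI) Derivation of Eqs. (20)–(22).

We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$ for the operator, trace, and Hilbert–Schmidt norms. For vectors, $\|\cdot\|$ is the Hilbert-space norm. The constant $c$ may depend on $s$ and may change from line to line.

## I. Derivation of Eq. (12)

We reduce the resolvents to orthogonal polynomials on the unit circle. The weight that appears is the one used for increasing subsequences of involutions [17].

Identify $f\in\ell^2(\mathbb Z)$ with $f(z)=\sum_mf_mz^m$ on $|z|=1$. By the generating function of $J_n$, the matrix $\mathcal K:=[J_{m+n}(4t)]_{m,n\in\mathbb Z}$ acts as
$$
(\mathcal Kf)(z)=e^{2t(z-1/z)}f(1/z).
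$$
It is unitary and self-adjoint, and $K_l$ is its compression to $[l,\infty)$.

Suppose that $f$ contains only powers $\ge l$. Then so does $\varphi(z):=e^{-2tz}f(z)$, with $\varphi_l=f_l$, and
$$
f\pm\mathcal Kf=e^{2tz}\,[\varphi(z)\pm\varphi(1/z)]. \tag{S1}
$$

If $\|K_l\|=1$, compactness gives $f\ne0$ with $K_lf=\pm f$. Unitarity forces $\mathcal Kf=\pm f$, and so $\varphi(z)=\pm\varphi(1/z)$. This is impossible because $\varphi\neq0$ contains only positive powers. Hence $\|K_l\|<1$.

Now take $f=(1\pm K_l)^{-1}z^l$, so that $\varphi_l=c_l^\pm$. The left side of Eq. (S1) equals $z^l$ plus lower powers. Multiplication by $e^{2t/z}$ preserves this form. Therefore
$$
p^\pm(z):=e^{2t(z+1/z)}[\varphi(z)\pm\varphi(1/z)]
$$
equals $z^l$ plus lower powers. Since $p^\pm(1/z)=\pm p^\pm(z)$, we conclude that
$$
p^\pm\in z^l\pm z^{-l}+\mathcal V,\qquad \mathcal V:=\operatorname{span}\{z^j:|j|<l\}.
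$$

Let $(\cdot,\cdot)$ be the inner product on the circle with weight $e^{-4t\cos\theta}d\theta/2\pi$. Then $(z^j,z^k)=(-1)^{j-k}I_{j-k}(4t)$. The product $(z^j,p^\pm)$ is the $j$th coefficient of $\varphi(z)\pm\varphi(1/z)$. It vanishes for $|j|<l$ and equals $c_l^\pm$ for $j=l$.

Let $\Phi$ be the component of $z^l$ orthogonal to $\mathcal V$. The weight is invariant under $z\mapsto1/z$, so the properties just found determine $p^\pm=\Phi(z)\pm\Phi(1/z)$. It follows that
$$
c_l^\pm=(z^l,\Phi)\pm(z^{-l},\Phi). \tag{S2}
$$

Consider the $2l\times2l$ matrix $[(z^j,z^k)]$ with $-l\le j\le l-1$ and $-l+1\le k\le l$. Deleting its first row and last column leaves the Gram matrix of $\mathcal V$. The corresponding Schur complement is $(z^{-l},\Phi)$, and the cofactor sign is $(-1)^{1+2l}=-1$. The factors $(-1)^{j-k}$ contribute $+1$ to both determinants. Thus
$$
(z^{-l},\Phi)=-\frac{\det[I_{j-k-1}(4t)]_{j,k=1}^{2l}}{\det[I_{j-k}(4t)]_{j,k=1}^{2l-1}}. \tag{S3}
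$$
Together with Eq. (S2), this gives the identity in Eq. (12).

The denominator is a positive Gram determinant. The numerator is a minor of the infinite Toeplitz matrix with symbol
$$
e^{2t(z+1/z)}=\lim_{N\to\infty}\Big(1+\frac{2tz}{N}\Big)^N\Big(1+\frac{2t}{Nz}\Big)^N .
$$
Each linear factor gives a bidiagonal matrix with nonnegative entries, all of whose minors are nonnegative. By the Cauchy–Binet formula, the numerator is nonnegative.

## II. Estimates in the front limit

Put $\epsilon:=(2t)^{-1/3}\le1$, so that $\epsilon(2l-4t)\to s$. Label sites by $j=m-l\ge0$. Embed $\ell^2$ isometrically in $L^2(0,\infty)$ by sending the $j$th basis vector to $\epsilon^{-1/2}\mathbf 1_{[j\epsilon,(j+1)\epsilon)}$, and extend operators by zero.

Let $\kappa_1(A)\ge\kappa_2(A)\ge\cdots$ denote the singular values of $A$. We prove, with $r=\infty$ allowed,
$$
\|K_W-B_s\|_1\to0,\qquad \|T_WK_W\|_1\to0,\qquad \sum_{j>n}\kappa_j(K_W)\le cn^{-1/2}\quad(n\ge1). \tag{S4}
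$$

Integrate the generating function of $J_n$ over the circle $z=e^{\epsilon\zeta}$, where $\zeta=1+\mathrm iy$. This gives
$$
K_l=\frac1{2\pi}\int_{-\pi/\epsilon}^{\pi/\epsilon}\rho(y)\,\chi_y\chi_y^{\mathsf T}\,dy,\qquad \rho(y):=e^{4t\sinh(\epsilon\zeta)-2l\epsilon\zeta},\quad (\chi_y)_j:=\epsilon^{1/2}e^{-j\epsilon\zeta}. \tag{S5}
$$
We have $4t\sinh\epsilon-2l\epsilon=O(1)$, and $1-\cos\theta\ge2\theta^2/\pi^2$ for $|\theta|\le\pi$. Hence
$$
|\rho(y)|\le ce^{-4y^2/\pi^2},\qquad \|\chi_y\|\le c. \tag{S6}
$$

For fixed $y$, $\rho(y)\to e^{\zeta^3/3-s\zeta}$ and $\chi_y\to e^{-\zeta x}$ in $L^2$. Since $\mathrm{Ai}(x)=\frac1{2\pi}\int_{\mathbb R} e^{\zeta^3/3-x\zeta}dy$, dominated convergence gives $\|K_l-B_s\|_1\to0$. The part of $\chi_y$ outside $W$ has norm at most $ce^{-\epsilon w}$. Thus $\|K_l-K_W\|_1\le ce^{-\epsilon w}\to0$, proving the first claim.

For the second claim, write $T:=T_{[l,\infty)}$. Up to sign, $T\chi_y$ consists of the nonnegative powers of $f(z):=e^{2t(z-1/z)}\chi_y(-z)$. Differentiation gives
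$$
(z\partial_z+4t)f=e^{2t(z-1/z)}\big[z\partial_z+2t(1+z)^2/z\big]\chi_y(-z).
$$
On the left, each nonnegative power is multiplied by at least $4t$. Taking $L^2$ norms on the circle, we obtain
$$
\|T\chi_y\|\le\frac{\|z\partial_z\chi_y\|}{4t}+\|(1-z)\chi_y\|\le c\big(\epsilon^2+\epsilon^{1/2}+\epsilon|\zeta|\big).
$$
Equations (S5) and (S6) now give $\|TK_l\|_1\to0$. Since $\|T\|\le1$,
$$
\|T_WK_W\|_1\le\|TK_l\|_1+\|K_l-K_W\|_1\to0 .
$$

For the third claim, consider the $n$ blocks $\{j:a\le j\epsilon\sqrt n<a+1\}$, with $a=0,\dots,n-1$. Let $\mathcal P_n$ be the orthogonal projection onto sequences that are constant on each block and vanish elsewhere. On a block, the relative variation of $\chi_y$ is at most $c|\zeta|n^{-1/2}$. Outside the blocks, its norm is at most $ce^{-\sqrt n}$.

Hence $\|(1-\mathcal P_n)\chi_y\|\le c|\zeta|n^{-1/2}$, and Eq. (S5) gives $\|(1-\mathcal P_n)K_l\|_1\le cn^{-1/2}$. Since $\mathcal P_nK_l$ has rank at most $n$, the claim holds for $K_l$. It holds for $K_W$ because compression does not increase singular values.

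Fredholm determinants are Lipschitz on bounded sets in trace norm [18]. Therefore $\det(1-zK_W)\to H(z,s)$ uniformly for $|z|\le1$.

## III. Derivation of Eq. (16)

Let $\Sigma:=\sum_{m\in W}\eta_m$. For each possible value $k$, Eq. (7) gives
$$
\frac{\mathbb P(\Sigma=k)}{\mathbb P_0(\Sigma=k)}=\sum_{Y\subset W}\det K_Y\ \mathbb E_0\Big[\prod_{m\in Y}\eta_m\,\Big|\,\Sigma=k\Big].
$$
The conditional expectation is the mean product of $|Y|$ draws without replacement from $w$ signs with average $z=k/w$. With replacement, the mean product is $z^{|Y|}$. A repeated draw has probability at most $|Y|^2/2w$, so the two means differ by at most $|Y|^2/w$.

The trace norm of the $n$th exterior power bounds the principal minors [18]:
$$
\sum_{Y\subset W,\ |Y|=n}|\det K_Y|\le\frac{\|K_W\|_1^n}{n!}. \tag{S7}
$$
Consequently, uniformly in $k$,
$$
\frac{\mathbb P(\Sigma=k)}{\mathbb P_0(\Sigma=k)}=\det(1+zK_W)+O(1/w)=H(-z,s)+o(1). \tag{S8}
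$$
The ratio for $|\Sigma|$ is the average of the ratios at $k$ and $-k$. It is therefore given by Eq. (4), up to a uniform $o(1)$. That expression is nonincreasing in $|z|\le1$, and the value $|z|=1$ is attained. The minimum thus tends to $F_{\rm GSE}(s)$.

We also verify the estimate used in the Discussion. By Eqs. (S5) and (S6), all entries of $K_l$ are at most $c\epsilon$ in modulus, so $|\det K_Y|\le|Y|!\,(c\epsilon)^{|Y|}$. Using Eq. (S7) with $r=\infty$, we get
$$
\mathbb E_0[(L_l-1)^2]=\sum_{Y\ne\emptyset}(\det K_Y)^2\le\sum_{n\ge1}(c\epsilon\|K_l\|_1)^n=O(t^{-1/3}).
$$

## IV. Derivation of Eqs. (17)–(19)

Equation (1) gives $\Gamma_{-m,-n}=\Gamma_{m,n}$. For $m,n\ge1$, it also gives
$$
\mathrm i^{m-n}\Gamma_{m,n}=(-1)^nJ_{m-n}(4t),\qquad \mathrm i^{m-n}\Gamma_{m,-n}=J_{m+n}(4t).
$$
Conjugation by $\operatorname{diag}(\mathrm i^{|m|})$ yields the first part of Eq. (19).

On the full line, the propagator from $p$ to $m$ is $G_{m-p}$, where $G_n=\mathrm i^nJ_n(2t)=G_{-n}$. With the wall, it is $G_{m-p}-G_{m+p}$. Summing over the occupied sites, we find
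$$
C^{\rm wall}_{m,n}=\sum_{p\in2\mathbb Z}\overline{G_{m-p}}\,(G_{n-p}-G_{n+p})=C_{m,n}-C_{m,-n}.
$$
This gives the second part of Eq. (19).

By the Wick theorem, a pattern $\sigma_m=2n_m-1$ on a finite set $Y$ has probability $2^{-|Y|}\det(1+\sigma\Gamma_Y)$. We must minimize this determinant.

For $|n|\le t$, the phase $4t\sin\theta-n\theta$ has a first derivative of modulus at least $t$ where $|\cos\theta|\ge1/2$. Elsewhere its second derivative has modulus at least $t$. Van der Corput's lemma gives $|J_n(4t)|\le ct^{-1/2}$. For $w=o(t^{1/2})$ we thus have, uniformly in $\sigma$,
$$
\|T_W\|_2+|\operatorname{tr}\sigma T_W|\le cwt^{-1/2}\to0 .
$$
Write $\det(1+A)=e^{\operatorname{tr}A}\det_2(1+A)$. The regularized determinant $\det_2$ is Lipschitz on bounded sets in Hilbert–Schmidt norm [18, Chap. 9], and $\|K_W\|_1$ is bounded. We may therefore delete $T_W$ from Eq. (19), with an error $o(1)$ that is uniform over all patterns.

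For two windows with patterns $\sigma$ and $\tau$, the remaining determinant is
$$
\det(1-\sigma K_W\tau K_W)=\exp\Big[-\sum_{k\ge1}\frac1k\operatorname{tr}(\sigma K_W\tau K_W)^k\Big]\ge\det(1-K_W^2).
$$
Here we used Hölder's inequality, $|\operatorname{tr}(\sigma K_W\tau K_W)^k|\le\operatorname{tr}K_W^{2k}$. Equality holds for $\sigma=\tau=1$. Since $\det(1-K_W^2)\to F_{\rm GUE}(s)$, Eq. (17) follows.

For the wall, the remaining determinant is $\det(1-\sigma K_W)$. Extend $\sigma$ by zero beyond $r$ and apply Eq. (14). This gives
$$
\det(1-K_l)\le\min_\sigma\det(1-\sigma K_W)\le\det(1-K_W).
$$
Both bounds tend to $F_{\rm GOE}(s)$, which proves Eq. (18).

## V. Front positions for finite records

The following construction is a variant of that in Ref. [9]. Let $(\xi_1,\dots,\xi_r)$ be a record over a finite alphabet. Let $P_l$ be the law of $\xi_{[l,r]}$ and $\nu_l$ the uniform law. Set $\Pi_l:=\min P_l/\nu_l$ and $\Pi_{r+1}:=1$. Every front position obeys $\mathbb P(X<l)\le\Pi_l$. We construct one that attains equality for all $l$.

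The measure $\mu_l:=P_l-\Pi_l\nu_l$ is nonnegative. Summing over $\xi_l$ shows that $\Pi_l\le\Pi_{l+1}$. We can therefore draw $X\in\{0,\dots,r\}$ with $\mathbb P(X<l)=\Pi_l$. Draw the symbols at $m>X$ independently and uniformly. Then, for $m=X,X-1,\dots,1$, draw $\xi_m$ from its conditional law under $\mu_m$ given $\xi_{[m+1,r]}$.

We claim that the law of $\xi_{[m,r]}$ restricted to $\{X\ge m\}$ is $\mu_m$. This is trivial for $m=r+1$. If it holds for $m+1$, then the law of $\xi_{[m+1,r]}$ restricted to $\{X\ge m\}$ is
$$
\mu_{m+1}+(\Pi_{m+1}-\Pi_m)\nu_{m+1}=P_{m+1}-\Pi_m\nu_{m+1}.
$$
This is the marginal of $\mu_m$, so the claim holds for $m$. The whole record thus has law $\mu_1+\Pi_1\nu_1=P_1$, and $X$ is a front position by construction.

## VI. Derivation of Eqs. (20)–(22)

### A. Counting statistics

With $z=\tanh(\lambda/2)$, the Wick theorem gives
$$
\langle e^{\lambda\hat N_W}\rangle=\Big(\frac{1+e^\lambda}{2}\Big)^w\det(1+z\Gamma_W).
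$$
By Eq. (19), the ratio in Eq. (20) equals $\det[1-z(1+zT_W)^{-1}K_W]$. Equation (S4) implies
$$
\|(1+zT_W)^{-1}K_W-K_W\|_1\le\frac{|z|}{1-|z|}\|T_WK_W\|_1\to0 .
$$
This proves Eq. (20). The convergence is locally uniform for complex $|z|<1$, so the differences of all cumulants converge as well.

### B. Mutual information

The entropy of a Gaussian state is the sum of the binary entropies of the eigenvalues of $C_Y$ [19]. We use this formula also for infinite $Y$. Expanded in a series of nonnegative terms, it reads
$$
S(Y)=\sum_{k\ge1}\frac{\operatorname{tr}(1-\Gamma_Y^{2k})}{2k(2k-1)} . \tag{S9}
$$

Purity means $\Gamma^2=1$, so $1-\Gamma_Y^2=\Gamma_{Y,Y^c}\Gamma_{Y^c,Y}$. Hence $1-\Gamma_Y^2$ and $1-\Gamma_{Y^c}^2$ have the same nonzero eigenvalues, and $S(Y)=S(Y^c)$.

For a half-line, the entries of $\Gamma_{Y,Y^c}$ have moduli $|J_{j+k+1}(4t)|$ with $j,k\ge0$. At fixed $t$, its singular values therefore decay faster than exponentially, and $S_{\rm half}(t)$ is finite. It does not depend on the cut, because shifting $l$ only changes the sign of $T_{[l,\infty)}$. Thus Eq. (22) is the case $r=\infty$ of Eq. (21).

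By Eq. (19), $\Gamma_{W\cup-W}$ is unitarily equivalent to $(T_W+K_W)\oplus(T_W-K_W)$. Both summands are contractions. Therefore
$$
\mathcal M_t(W)=\sum_{k\ge1}\frac{d_k}{2k(2k-1)},\qquad d_k:=\operatorname{tr}\big[(T_W+K_W)^{2k}+(T_W-K_W)^{2k}-2T_W^{2k}\big]. \tag{S10}
$$
Expand the powers. Each product containing both operators has a factor $T_WK_W$ or its adjoint. By Eq. (S4), $d_k\to2\operatorname{tr}B_s^{2k}$ for each fixed $k$.

To exchange the limit and the sum, we bound $d_k$ through singular values, in the spirit of Ref. [20]. First let $r$ be finite. The function $\phi(x):=\min(x^{2k},1)$ has total variation $2$ and Lipschitz constant $2k$. By Eq. (S4), we can split $K_W$ into a Hermitian matrix of rank at most $n$ and a Hermitian remainder of trace norm at most $cn^{-1/2}$.

Adding or subtracting the first part changes the eigenvalue counting function by at most $n$. It therefore changes $\operatorname{tr}\phi$ by at most $2n$. By Lidskii's inequality, the remainder changes $\operatorname{tr}\phi$ by at most $2kcn^{-1/2}$. Choosing $n=\lceil k^{2/3}\rceil$, we obtain
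$$
|d_k|\le ck^{2/3}, \tag{S11}
$$
uniformly in $r$ and in large $t$.

As $r\to\infty$ at fixed $t$, $T_W$ converges strongly and $K_W$ converges in trace norm. Hence Eq. (S11) holds for $r=\infty$ too. Dominated convergence in Eq. (S10) now gives the series in Eq. (21). The integral form follows by integrating $-\ln\det(1-z^2B_s^2)=\sum_kz^{2k}\operatorname{tr}B_s^{2k}/k$ term by term.

### C. The limit $s\to-\infty$

The mean and variance of the number of soft-edge GUE eigenvalues above $s$ satisfy [21]
$$
\operatorname{tr}B_s^2\sim\frac{2}{3\pi}|s|^{3/2},\qquad \operatorname{tr}(B_s^2-B_s^4)=O(\ln|s|).
$$
Since $0\le B_s^2\le1$, we have
$$
0\le\operatorname{tr}B_s^2-\operatorname{tr}B_s^{2k}\le(k-1)\operatorname{tr}(B_s^2-B_s^4).
$$
Each ratio $\operatorname{tr}B_s^{2k}/\operatorname{tr}B_s^2$ thus lies in $[0,1]$ and tends to $1$. Using $\sum_{k\ge1}1/[k(2k-1)]=2\ln2$ and dominated convergence, we conclude that
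$$
\mathcal M(s)\sim\frac{4\ln2}{3\pi}|s|^{3/2}.
$$
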